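# Minimax classification of high-dimensional data with spikes of arbitrary strength and coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two Gaussian classes in $\mathbb R^p$ whose common covariance matrix has at most $d$ spikes and whose whitened mean difference is $s$-sparse. Chen and Tang showed that PCA whitening, followed by screening and Fisher's rule, is Bayes consistent when $s$ and $d$ are bounded, the nonzero signals are bounded below, the spikes have order $p$, and the spiked eigenvectors have bounded coherence. We remove all of these conditions and determine the minimax excess risk up to constant factors, as a function of the sample size $n$, of $p,s,d$, of the coherence, and of the range of the spikes. One polynomial-time classifier attains this rate without knowing any model parameter. For bounded $d$, either strong spikes or bounded coherence alone gives the rate $s\ln(ep/s)/n$. In general there is an additional term, which we show to be unavoidable. The rate gives a necessary and sufficient condition for uniform Bayes consistency.

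## 1 Introduction

Linear discriminant analysis (LDA) is the basic method for separating two Gaussian populations with a common covariance. If $\mathbf Z\sim\pi_1\mathcal N_p(\mu_1,\Sigma)+\pi_2\mathcal N_p(\mu_2,\Sigma)$, the smallest possible error rate $R_F$ is achieved by Fisher's rule, which selects class 2 when

$$\beta^\top(\mathbf Z-\mu)>\ln(\pi_1/\pi_2),\qquad \beta=\Sigma^{-1}(\mu_2-\mu_1),\quad \mu=(\mu_1+\mu_2)/2 .$$

When $p$ is much larger than $n$, the plug-in version can be as poor as guessing (Bickel and Levina, 2004). A common remedy is to assume that $\beta$ is sparse. If, in addition, the eigenvalues of $\Sigma$ are bounded above and below, the optimal excess risk has order $\|\beta\|_0\ln p/n$ (Cai and Zhang, 2019). These assumptions exclude data driven by strong latent factors.

Chen and Tang (2026) assume instead that $\Sigma$ is spiked and that the *whitened direction* $\zeta=\Sigma^{-1/2}(\mu_2-\mu_1)$ is sparse. Their classifier $\mathrm{lda}\circ\mathrm{pca}$ estimates $\Sigma^{-1/2}$ by PCA and retains the largest whitened features. Their main result, Theorem 3, states that it recovers the support of $\zeta$ and that its error tends to $R_F$ when $\ln p=o(n)$. The theorem requires bounded $s$ and $d$, a lower bound on the nonzero $|\zeta_j|$, spikes of order $p$, and bounded coherence. Their abstract gives $s\sqrt{\ln p/n}\to0$ as the condition on the sparsity. No rate for the excess risk and no lower bound are stated.

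We determine the minimax rate in this model. Suppose that the spikes, relative to the noise variance, lie in $[\lambda_-,\lambda_+]$, and that the rows of the matrix of spiked eigenvectors have squared norm at most $\kappa$. Put

$$\gamma=\frac pn,\qquad \alpha=\min\{1,s\kappa\},\qquad \psi=\frac{\gamma}{1+\sqrt\gamma+\lambda_-}.$$

We prove that for $s\ge2$ the minimax excess risk has order $\min\{1,r_s\}$, where

$$r_s=\frac{s\ln(ep/s)}{n}+\min\Big\{\frac dn+\alpha\psi,\ \alpha\lambda_+\Big\}.\tag{1.1}$$

The values $\kappa=1$, $\lambda_-=0$ and $\lambda_+=\infty$ are allowed. Thus the spikes may be localized, of very different sizes, or too weak to detect.

Section 2 describes the classifier. Section 3 states the upper and lower bounds, together with results on support recovery and on the original $\mathrm{lda}\circ\mathrm{pca}$ rule. Section 4 discusses limitations, and Section 5 contains the proofs.

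## 2 Methodology

### 2.1 Notation and settings

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_{2\to\infty}$ for the largest row norm of $U$. The vector $[v]_j$ retains the $j$ largest entries of $v$ in modulus and sets the others to zero.

The training data $\mathcal D$ consist of $n$ independent labelled draws from the mixture, with class counts $n_1,n_2$. We split them into three folds of nearly equal size. In fold $f$, let $\hat\Delta_f$ be the mean of class 2 minus the mean of class 1. Let $\hat\Sigma_f$ be the pooled covariance matrix, with divisor $m_f$ equal to the fold size minus two. Let $\hat\mu$ be the midpoint of the two class means in fold 1.

Throughout, $p\ge4$, $1\le d\le p/2$, $d/p\le\kappa\le1$, $0\le\lambda_-<\infty$ and $\max\{1,\lambda_-\}\le\lambda_+\le\infty$.

**Assumption 1 (Spiked covariance).** We have $\Sigma=\sigma^2(I+U\Lambda U^\top)$, where $\sigma>0$ and $U$ has $d_0\le d$ orthonormal columns. The matrix $\Lambda$ is diagonal with entries in $[\lambda_-,\lambda_+]$, and $\|U\|_{2\to\infty}^2\le\kappa$.

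Bounded coherence is the special case $\kappa=O(d/p)$.

### 2.2 The whitening matrix

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\hat\Sigma_1$, and let $\hat U$ contain its $k$ leading eigenvectors. Define

$$\hat\sigma^2=\frac1{p-k}\sum_{j>k}\hat\lambda_j,\qquad \hat K=\hat U^\top\hat\Sigma_2\hat U,$$

$$\hat{\mathcal W}_k=\hat U\hat K^{-1/2}\hat U^\top+\hat\sigma^{-1}\big(I-\hat\Sigma_2\hat U\hat K^{-1}\hat U^\top\big).\tag{2.1}$$

For $k=0$ this means $\hat{\mathcal W}_0=\hat\sigma^{-1}I$.

The first term standardizes the principal component scores. The second regresses each feature on these scores in a fresh sample and retains the residual. If $\hat\Sigma_2$ were replaced by $\hat\Sigma_1$, the residual map would be the orthogonal projection $I-\hat U\hat U^\top$ used by Chen and Tang. The advantage of regression is that it only needs the scores to predict the factors well, which can happen even when $\hat U$ is far from $U$.

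### 2.3 Combining LDA and PCA

**Algorithm 1.**

1. For $0\le k\le\min\{p/2,n/4\}$, compute $\hat{\mathcal W}_k$ and $\hat\zeta_k=\hat{\mathcal W}_k\hat\Delta_2$.
2. For $1\le j\le\min\{n,p\}$, set $b_{jk}=\hat{\mathcal W}_k^\top[\hat\zeta_k]_j$.
3. Let $\hat b$ be a candidate $b_{jk}$ that minimizes
$$b_{jk}^\top\hat\Sigma_3b_{jk}-2b_{jk}^\top\hat\Delta_3+(j+k)/n .$$
4. Assign $\mathbf Z$ to class 2 if $\hat b^\top(\mathbf Z-\hat\mu)>\ln(n_1/n_2)$, and to class 1 otherwise.

If a required quantity is undefined, for example because a class is missing from a fold, the algorithm returns class 1. It runs in time polynomial in $n$ and $p$ and has no tuning constants.

### 2.4 Related works

Apart from Chen and Tang (2026), the closest work is Bing and Wegkamp (2023). They study principal component classifiers when the mean difference lies in the factor space, using the Bayes error with observed factors as the benchmark. Their bounds match up to logarithms when the factor strength is at least of order $1+p/n$. In our model the signal may lie mostly outside the factor space, and the benchmark is $R_F$.

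Several ingredients of Algorithm 1 have earlier sources. Whitening followed by screening is the scheme of Chen and Tang. Bing and Wegkamp showed the benefit of computing principal components on a separate sample. Fan and Liao (2022) estimate factors with weights independent of the noise and allow the number of factors to be overestimated. Aoshima and Yata (2019) remove strong spikes before classifying, and Fan, Lou and Yu (2024) combine factors with sparse residual effects in regression. Our contribution is an analysis for all spike strengths and coherences, with a matching lower bound.

## 3 Theoretical properties

Fix $M\ge2$. The positive constants $c,C$ depend only on $M$ and may change between occurrences.

**Assumption 2.** We have $\min\{\pi_1,\pi_2\}\ge1/M$ and $1/M\le\|\zeta\|\le M$.

As in Chen and Tang, this keeps the classification problem nondegenerate. Assumptions 1 and 2 are in force in all the upper bounds below.

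Our first result controls the whitening matrix in a fixed direction. It does not require consistency of $\hat U$.

**Theorem 1.** Let $d\le k\le p/2$, $t\ge1$ and $k+t\le cn$. For each fixed unit vector $v$, with probability at least $1-Ce^{-t}$,

$$\big\|(\Sigma^{1/2}\hat{\mathcal W}_k^\top-I)v\big\|^2\le C\Big(\psi\|U^\top v\|^2+\frac{k+t}n\Big).$$

An entrywise bound follows.

**Theorem 2.** Let $d\le k\le p/2$ and $k+\ln p\le cn$. With probability at least $1-Cp^{-2}$,

$$\|\hat\zeta_k-\zeta\|_\infty\le\epsilon_n:=C\Big(\frac{k+\ln p}{n}+\kappa\psi\Big)^{1/2}.$$

On this event, $\{j:|(\hat\zeta_k)_j|>\theta\}$ is the support of $\zeta$ whenever $\epsilon_n\le\theta<\min_{\zeta_j\ne0}|\zeta_j|-\epsilon_n$.

**Remark 1.** We have $\kappa\psi=O(d/n)$ if either $\kappa=O(d/p)$ or $\lambda_-\gtrsim p$. For bounded $k$, either condition therefore gives the entrywise rate $\sqrt{\ln p/n}$. Chen and Tang obtain this rate by assuming both.

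Let $\hat R$ denote the error rate of a classifier conditional on $\mathcal D$. The next two theorems are our main results. The first also covers approximately sparse directions.

**Theorem 3.** For every $1\le s\le p$ and $t\ge1$, Algorithm 1 satisfies

$$\hat R-R_F\le C\Big(\|\zeta-[\zeta]_s\|^2+r_s+\frac tn\Big)$$

with probability at least $1-Ce^{-t}$. In particular, if $\|\zeta\|_0\le s$, then $\mathbb E\hat R-R_F\le C\min\{1,r_s\}$.

Let $\Theta$ be the set of all parameters satisfying Assumptions 1 and 2 and $\|\zeta\|_0\le s$.

**Theorem 4.** For $2\le s\le p$ and every $n$,

$$c\min\{1,r_s\}\le\inf_{\hat\Upsilon}\sup_\Theta\big(\mathbb E\hat R-R_F\big)\le C\min\{1,r_s\},$$

where the infimum is over all classifiers $\hat\Upsilon$, linear or not.

**Corollary 1.** Along any sequence of classes $\Theta$ indexed by $n$, with $s\ge2$, uniform Bayes consistency is possible if and only if $r_s\to0$. In that case Algorithm 1 satisfies $\hat R-R_F\to0$ almost surely.

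The last assertion follows from Theorem 3 with $t=\sqrt n$ and the Borel–Cantelli lemma.

**Remark 2.** Some special cases of (1.1) are as follows.

| Conditions | Order of $r_s$ |
|---|---|
| $\lambda_-\gtrsim p$, any coherence | $\{s\ln(ep/s)+d\}/n$ |
| Bounded coherence, bounded $d$, any spikes | $s\ln(ep/s)/n$ |
| $\lambda_-=0$, $\lambda_+=\infty$, $p\ge n$ | $\{s\ln(ep/s)+d\}/n+\alpha\sqrt{p/n}$ |
| $\kappa=1$, $\lambda_-\ge1+\sqrt{p/n}$, $\lambda_+=\infty$ | $\{s\ln(ep/s)+d\}/n+p/(n\lambda_-)$ |

Each of the first two rows contains the setting of Chen and Tang. For bounded $d$, the condition $s^2\ln p=o(n)$ is replaced by $s\ln(ep/s)=o(n)$, which is also necessary over $\Theta$. In the third row, the additional term comes from spikes of order $\sqrt{p/n}$.

Our arguments also apply to the unmodified rule of Chen and Tang. That rule computes all quantities from the full sample and uses the whitening matrix

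$$\hat{\mathcal W}=\hat U(\hat\Lambda+\hat\sigma^2I)^{-1/2}\hat U^\top+\hat\sigma^{-1}(I-\hat U\hat U^\top),$$

where $\hat\Lambda$ holds the $d$ leading sample eigenvalues. Its discriminant vector is $\hat{\mathcal W}[\hat{\mathcal W}\hat\Delta]_s$.

**Proposition 1.** If $p\ge n$, the original $\mathrm{lda}\circ\mathrm{pca}$ rule satisfies, uniformly over $\Theta$,

$$\mathbb E\hat R-R_F\le C\,\frac{s\ln(ep/s)+\alpha p}{n}.$$

For bounded coherence and bounded $d$, that rule is therefore minimax rate optimal when $p\ge n$ and $s\ge2$, whatever the sizes of the spikes.

## 4 Discussion

The rate (1.1) separates the cost of finding the sparse signal from the cost of the factors. Estimating and removing the factors costs $d/n+\alpha\psi$, while ignoring them costs $\alpha\lambda_+$. By Theorem 4, no classifier improves on the better of these two options by more than a constant factor in the worst case.

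We do not identify the leading constant. Our proofs use Gaussianity and the equality of the non-spiked eigenvalues, in particular through rotational invariance. They therefore do not cover unequal idiosyncratic variances, or the elliptical and quadratic extensions considered by Chen and Tang.

## 5 Proofs of stated results

### 5.1 Preliminary results

By scale equivariance we take $\sigma=1$. In the upper bounds we may assume that $n$ exceeds a large constant. With probability at least $1-Ce^{-cn}$, each class has at least $cn$ members in each fold, and we condition on such labels. Then

$$\hat\Sigma_f=\Sigma^{1/2}S_f\Sigma^{1/2},\quad S_f=G_f^\top G_f,\qquad \hat\mu=\mu+\Sigma^{1/2}\xi_1,\qquad \hat\Delta_f=\Sigma^{1/2}(\zeta+\xi_f)\ \ (f=2,3).$$

Here $G_f$ is $m_f\times p$ with independent $\mathcal N(0,1/m_f)$ entries, and $\xi_f$ is centered Gaussian with covariance at most $(C/n)I$. All six objects $G_f,\xi_f$ are independent.

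We use three standard facts, for $t\ge1$; see Vershynin (2018, Chapters 4 and 5).

**(P1)** If $G$ is $a\times b$ with independent standard normal entries, then $\|G^\top G-aI\|\le C(\sqrt{a(b+t)}+b+t)$ with probability at least $1-2e^{-t}$.

**(P2)** The projection of a fixed unit vector on a uniformly random subspace of $\mathbb R^a$ of dimension at most $k$ has squared norm at most $C(k+t)/(a+t)$, with probability at least $1-Ce^{-t}$.

**(P3)** Let $L=s\ln(ep/s)$, and let $\mathcal B$ be the set of unit vectors with at most $2s$ nonzero entries. There is a subset $\mathcal B_0$ of size at most $e^{CL}$ such that $\sup_{\mathcal B}\|Bv\|\le2\max_{\mathcal B_0}\|Bv\|$ for every linear map $B$.

The first lemma bounds the relative error of an inverse square root, with no dependence on the condition number. The deterministic bound of Mathias (1997) carries a factor of order $\ln k$. We avoid that factor by combining Gaussian concentration with a Sylvester equation argument of the kind used by Li (1997).

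**Lemma 1.** Let $K\succ0$ be $k\times k$, and let $G$ be $m\times k$ with independent $\mathcal N(0,1/m)$ entries. If $t\ge1$ and $k+t\le cm$, then with probability at least $1-Ce^{-t}$,

$$\big\|K^{1/2}(K^{1/2}G^\top GK^{1/2})^{-1/2}-I\big\|\le C\sqrt{(k+t)/m}.$$

*Proof.* By orthogonal invariance, take $K$ diagonal. Put $T=G^\top G$, $J=(K^{1/2}TK^{1/2})^{1/2}$ and $F(G)=K^{1/2}J^{-1}$. Let $\mathcal G$ be the set of matrices $G$ with all singular values in $[1/2,2]$. Since $FF^\top=T^{-1}$, we have $\|F\|\le2$ on $\mathcal G$.

For $G,G'\in\mathcal G$, set $Y=(J-J')J'^{-1}$. Then

$$F'-F=FY,\qquad JY+YJ'=J\,F^\top(T-T')F'.$$

In eigenbases of $J$ and $J'$, each entry of $Y$ is the corresponding entry of $F^\top(T-T')F'$ multiplied by a number in $(0,1)$. Hence $\|F-F'\|_F\le8\|T-T'\|_F\le32\|G-G'\|_F$.

By Kirszbraun's theorem, the off-diagonal part of $F$ extends from $\mathcal G$ to a $32$-Lipschitz map $F^\circ$ with values in the matrices with zero diagonal. Define

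$$\bar F(G)=2^{-k}\sum_\Xi\Xi F^\circ(G\Xi)\Xi,$$

where $\Xi$ ranges over the diagonal sign matrices. Since $F(G\Xi)=\Xi F(G)\Xi$, we have $\bar F=F^\circ$ on $\mathcal G$. Moreover $\bar F$ is $32$-Lipschitz, and $\mathbb E\bar F=\operatorname{diag}(\mathbb EF^\circ)=0$. Gaussian concentration for $x^\top\bar Fy$, with $x,y$ in a $1/4$-net of the sphere, gives $\|\bar F\|\le C\sqrt{(k+t)/m}$ with probability at least $1-Ce^{-t}$.

It remains to bound the diagonal. By (P1) we may assume that $\|T-I\|\le\epsilon=C\sqrt{(k+t)/m}\le1/2$, so that $G\in\mathcal G$. Operator monotonicity of the square root gives

$$(1+\epsilon)^{-1/2}K^{-1/2}\preceq J^{-1}\preceq(1-\epsilon)^{-1/2}K^{-1/2}.$$

As $F_{jj}=K_{jj}^{1/2}(J^{-1})_{jj}$, it follows that $|F_{jj}-1|\le C\epsilon$ for all $j$. ∎

Now fix $k,t$ as in Theorem 1. Write $G=G_1$, $S=S_1$, $m=m_1$, and

$$g=\frac{p+t}m,\qquad\psi_t=\frac g{1+\sqrt g+\lambda_-}\le C\Big(\psi+\frac tn\Big).$$

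Define

$$D=(I+\Lambda)^{1/2},\qquad H=\Sigma^{1/2}-I=U(D-I)U^\top,\qquad Q=I-\hat U\hat U^\top,$$

$$K=\hat U^\top\Sigma\hat U\succeq I,\qquad O=\Sigma^{1/2}\hat UK^{-1/2},\qquad\Pi=OO^\top .$$

The matrix $\Pi$ is the orthogonal projection on the range of $\Sigma^{1/2}\hat U$.

Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of $S$. The $\hat\lambda_j$ are the eigenvalues of $S^{1/2}\Sigma S^{1/2}$, which is $S$ plus a positive semidefinite matrix of rank at most $k$. Therefore

$$\nu_j\le\hat\lambda_j\le\nu_{j-k}\qquad(j>k).\tag{5.1}$$

**Lemma 2.** With probability at least $1-Ce^{-t}$,

$$|\hat\sigma^2-1|\le C\sqrt{(k+t)/n},\qquad\|QH\|\le C\sqrt g,\qquad\|(I-\Pi)H\|\le C\sqrt{\psi_t}.$$

*Proof.* We intersect a bounded number of events of the form (P1). First, $\|S-I\|\le C(\sqrt g+g)$ and $|\operatorname{tr}S/p-1|\le C\sqrt{t/n}$. Summing (5.1) gives

$$(p-k)|\hat\sigma^2-1|\le|\operatorname{tr}S-p|+k\|S-I\|.$$

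Since $k\le p/2$ and $kg/p\le(k+t)/m$, the first bound follows. The other two are trivial if $d_0=0$. Otherwise we distinguish two cases, using a small absolute constant $g_0$.

*Case 1: $g\le g_0$.* Here $\|S^{-1}-I\|\le\epsilon:=C\sqrt g\le1/8$, and (5.1) gives $\|Q(I-\hat\Sigma_1^{-1})\|\le\epsilon$. Since $Q$ commutes with $\hat\Sigma_1$,

$$QU(D-D^{-1})=Q(I-\hat\Sigma_1^{-1})\,QUD+Q\Sigma^{-1/2}(S^{-1}-I)U.$$

Restrict this identity to the columns with $D_{jj}\le2$. The left side then has norm at most $3\epsilon$. On the remaining columns $D_{jj}\le\frac43(D_{jj}-D_{jj}^{-1})$, so the norm $x$ of the left side satisfies $x\le\frac43\epsilon x+\epsilon$, and $x\le2\epsilon$. As $D-I=(D-D^{-1})(I+D^{-1})^{-1}$, we get $\|QH\|\le5\epsilon$.

In particular $\|\Sigma^{1/2}Q\|\le2$. The identity

$$(I-\Pi)HU=(I-\Pi)\Sigma^{1/2}Q\cdot QHU\cdot D^{-1}$$

now gives $\|(I-\Pi)H\|\le10\epsilon/\sqrt{1+\lambda_-}\le C\sqrt{\psi_t}$.

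*Case 2: $g>g_0$.* Put $\mathbf X=G\Sigma^{1/2}$, $B=GUD$ and $\Gamma=BB^\top$. Then $\mathbf X\mathbf X^\top=\Gamma+G(I-UU^\top)G^\top$. By (P1), the singular values of $GU$ lie in $[1/2,2]$, $\|G\|\le C\sqrt g$, and

$$\Big\|\mathbf X\mathbf X^\top-\frac{p-d_0}mI-\Gamma\Big\|\le\tau:=C\sqrt g,$$

where we take $C\ge1$. For every $x$,

$$\|Hx\|\le\|DU^\top x\|\le2\|\mathbf Xx\|+2\|G\|\|x\|.\tag{5.2}$$

If $x\perp\hat U$, then $\|\mathbf Xx\|\le\|G\|\|x\|$ by (5.1). This proves $\|QH\|\le C\sqrt g$.

Form $\hat\Gamma$ from $\mathbf X\mathbf X^\top-\frac{p-d_0}mI$ by setting to zero all negative eigenvalues and all eigenvalues after the $k$ largest. By Weyl's inequality these eigenvalues have modulus at most $\tau$. Thus $\hat\Gamma\succeq0$ and $\|\hat\Gamma-\Gamma\|\le2\tau$.

Fix a unit vector $z\in\mathbb R^{d_0}$, and set

$$y=B(I-D^{-1})z,\qquad a_0=(\hat\Gamma+\tau I)^{-1}y.$$

We have $\|(\hat\Gamma+\tau I)^{-1}(\Gamma+\tau I)\|\le3$, and every singular value $b$ of $B$ satisfies $b^2\ge(1+\lambda_-)/4$. Hence

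$$\|a_0\|\le3\|(\Gamma+\tau I)^{-1}B\|=3\max_b\frac b{b^2+\tau}\le\frac C{(1+\lambda_-+\sqrt g)^{1/2}}.$$

Let $a$ be the projection of $a_0$ on the $k$ leading eigenvectors of $\mathbf X\mathbf X^\top$. Then $\hat\Gamma a=y-\tau a_0$, so $\|\Gamma a-y\|\le3\tau\|a_0\|$. Also $\mathbf X^\top a$ lies in the range of $\hat U$. Consequently the vector

$$\Sigma^{1/2}\mathbf X^\top a=UDB^\top a+(I-UU^\top)G^\top a$$

lies in the range of $\Pi$. Comparing it with $HUz=U(D-I)z$ gives

$$\begin{aligned}\|(I-\Pi)HUz\|&\le\|DB^\top a-(D-I)z\|+\|G\|\|a\|\\&\le2\|\Gamma a-y\|+\|G\|\|a_0\|\le C\sqrt g\,\|a_0\|\le C\sqrt{\psi_t}.\end{aligned}$$

This holds for all unit $z$, which proves the last bound. ∎

### 5.2 Proof of Theorem 1

We work on the event of Lemma 2. Let $A=\Sigma^{1/2}\hat{\mathcal W}_k^\top$. Replacing $\hat\Sigma_2$ by $\Sigma$ and $\hat\sigma$ by $1$ in (2.1) turns $A$ into

$$A_0=(I-\Pi)\Sigma^{1/2}+O\hat U^\top=I+E,\qquad E=(I-\Pi)H+O(\hat U-O)^\top.$$

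*Step 1: comparing $O$ with $\hat U$.* Put $J=\hat U^\top\Sigma^{1/2}\hat U$ and $N=QH\hat U$. Then $\Sigma^{1/2}\hat U=\hat UJ+N$ and $K=J^2+N^\top N$. Since $J^2\preceq K\preceq(J+\|N\|I)^2$, operator monotonicity gives $\|K^{1/2}-J\|\le\|N\|$. From $(O-\hat U)K^{1/2}=N-\hat U(K^{1/2}-J)$ we obtain

$$\|(O-\hat U)w\|\le C\sqrt g\,\|K^{-1/2}w\|=C\sqrt g\,\|\Sigma^{-1/2}Ow\|\quad\text{for all }w.\tag{5.3}$$

In particular $\|O-\hat U\|\le C\sqrt g$. We claim that

$$\|(\hat U-O)^\top U\|\le C\sqrt{\psi_t}.\tag{5.4}$$

This is immediate if $\psi_t\ge1$. If $\psi_t<1$, then $\sqrt g\le2(1+\lambda_-)$, and so $g\le3(1+\lambda_-)\psi_t$. For $\lambda_-\le3$ the claim then follows from (5.3). For $\lambda_->3$ we have $D-I\succeq\frac12\sqrt{1+\lambda_-}\,I$, so Lemma 2 gives

$$\|(I-\Pi)U\|\le C\sqrt{\frac{\psi_t}{1+\lambda_-}},\qquad\|\Sigma^{-1/2}\Pi U\|\le\|D^{-1}\|+\|(I-\Pi)U\|\le\frac C{\sqrt{1+\lambda_-}}.$$

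The claim follows from these bounds, (5.3), and the identity

$$(\hat U-O)^\top U=\hat U^\top(I-\Pi)U+\hat U^\top(O-\hat U)O^\top U.$$

*Step 2: rotational invariance.* By Lemma 2 and Step 1, $\|E\|\le C\sqrt g$ and $\|EU\|\le C\sqrt{\psi_t}$. Moreover $E$ vanishes on vectors orthogonal to both $U$ and $\hat U$.

Let $v_1$ be the projection of $v$ on the range of $(I-UU^\top)\hat U$. The law of this subspace is invariant under rotations of the orthogonal complement of $U$, which has dimension at least $p/2$. By (P2), $\|v_1\|^2\le C(k+t)/(p+t)$ outside an event of probability $Ce^{-t}$. Therefore

$$\|Ev\|\le\|EUU^\top v\|+\|Ev_1\|\le C\sqrt{\psi_t}\,\|U^\top v\|+C\sqrt{(k+t)/n}.\tag{5.5}$$

*Step 3: the second fold.* Condition on $G_1$. Put $T=O^\top S_2O$ and $y=(I-\Pi)\Sigma^{1/2}v$. Then $\hat K=K^{1/2}TK^{1/2}$ and

$$\Sigma^{1/2}\hat U\hat K^{-1}\hat U^\top\hat\Sigma_2=OT^{-1}O^\top S_2\Sigma^{1/2}.$$

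Since $(I-OT^{-1}O^\top S_2)\Pi=0$ and $O^\top y=0$,

$$(A-A_0)v=O(K^{1/2}\hat K^{-1/2}-I)\hat U^\top v+(\hat\sigma^{-1}-1)y-\hat\sigma^{-1}OT^{-1}O^\top(S_2-I)y.$$

Apply Lemma 1 to the first term and Lemma 2 to the second. For the third, apply (P1) on the span of $y$ and the columns of $O$. With probability at least $1-Ce^{-t}$,

$$\|(A-A_0)v\|\le C\sqrt{(k+t)/n}\,(1+\|y\|).$$

Finally, $y=(I-\Pi)A_0v$, so $\|y\|\le1+\|Ev\|$. The theorem follows from (5.5). ∎

### 5.3 Proof of Theorem 2

We have $\hat\zeta_k=A^\top(\zeta+\xi_2)$, so for every $v$,

$$v^\top(\hat\zeta_k-\zeta)=\zeta^\top(A-I)v+\xi_2^\top Av.\tag{5.6}$$

Apply Theorem 1 with $t=3\ln p$ to each coordinate vector $v$, noting that $\|U^\top v\|^2\le\kappa$. Given $A$, the last term in (5.6) is centered Gaussian with standard deviation at most $C(1+\|(A-I)v\|)/\sqrt n$. A union bound gives the entrywise estimate, and support recovery follows directly. ∎

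### 5.4 Proof of Theorem 3

Put $\delta^2=\|\zeta-[\zeta]_s\|^2+r_s+t/n$. We may assume that $\delta$ is below a small constant, since the excess risk is at most one. Take $k=d$ if $d/n+\alpha\psi\le\alpha\lambda_+$, and $k=0$ otherwise. Then $(s+k)/n\le\delta^2$, so $(s,k)$ is among the pairs considered by Algorithm 1. Let $A=\Sigma^{1/2}\hat{\mathcal W}_k^\top$. Each event below has probability at least $1-Ce^{-t}$.

*Step 1: whitening.* We show that

$$\sup_{v\in\mathcal B}\|(A-I)v\|\le C\delta.\tag{5.7}$$

Every $v\in\mathcal B$ satisfies $\|U^\top v\|^2\le2\alpha$. If $k=d$, use (P3) and Theorem 1 with $t+CL$ in place of $t$.

If $k=0$, then $A=\hat\sigma^{-1}(I+H)$ and $\|Hv\|^2\le2\alpha\lambda_+\le2\delta^2$. Also $1\le\mathbb E\hat\sigma^2\le1+\kappa\lambda_+\le1+\delta^2$. Bernstein's inequality gives $|\hat\sigma^2/\mathbb E\hat\sigma^2-1|\le C\sqrt{t/n}$, and (5.7) follows.

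*Step 2: screening.* Conditionally on $A$, (5.7) and (P3) give $\sup_{\mathcal B}|\xi_2^\top Av|\le C\delta$. By (5.6),

$$\sup_{v\in\mathcal B}|v^\top(\hat\zeta_k-[\zeta]_s)|\le C\delta.$$

Let $\tilde\zeta=[\hat\zeta_k]_s$. Expanding the inequality $\|\hat\zeta_k-\tilde\zeta\|^2\le\|\hat\zeta_k-[\zeta]_s\|^2$ gives

$$\|\tilde\zeta-[\zeta]_s\|^2\le2(\tilde\zeta-[\zeta]_s)^\top(\hat\zeta_k-[\zeta]_s).$$

Thus $\|\tilde\zeta-\zeta\|\le C\delta$. Using (5.7) again,

$$\|\Sigma^{1/2}b_{sk}-\zeta\|\le\|(A-I)\tilde\zeta\|+\|\tilde\zeta-\zeta\|\le C\delta.\tag{5.8}$$

*Step 3: selection.* Condition on folds 1 and 2. For a candidate $(j,l)$, put $e_{jl}=\Sigma^{1/2}b_{jl}-\zeta$ and $t_{jl}=t+3\ln(j+l)$. Up to a term common to all candidates, its unpenalized criterion is

$$\mathcal L_{jl}=e_{jl}^\top S_3e_{jl}+2e_{jl}^\top\{(S_3-I)\zeta-\xi_3\}.$$

Apply (P1) on the span of $e_{jl}$ and $\zeta$, and a Gaussian tail bound to $e_{jl}^\top\xi_3$. Since $\sum e^{-t_{jl}}\le2e^{-t}$ and all $t_{jl}/n$ are small, we have simultaneously for all candidates

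$$\tfrac12\|e_{jl}\|^2-Ct_{jl}/n\le\mathcal L_{jl}\le2\|e_{jl}\|^2+Ct_{jl}/n.$$

Compare the selected candidate with $(s,k)$, and use that $3C\ln x-x$ is bounded above for $x\ge1$. Together with (5.8), this shows that $\hat w=\Sigma^{1/2}\hat b$ satisfies $\|\hat w-\zeta\|\le C\delta$.

*Step 4: the error rate.* The rule selects class 2 when $\hat w^\top\Sigma^{-1/2}(\mathbf Z-\mu)>\hat a$, where $\hat a=\hat w^\top\xi_1+\ln(n_1/n_2)$. Let $a_*=\ln(\pi_1/\pi_2)$. Given the labels, $\xi_1$ is independent of $\hat w$. A Gaussian tail bound, and Hoeffding's inequality for the labels, therefore give $|\hat a-a_*|\le C\sqrt{t/n}$.

We have $\hat R=R(\hat w,\hat a)$, where

$$R(w,a)=\pi_1\Phi\Big(\frac{-a-w^\top\zeta/2}{\|w\|}\Big)+\pi_2\Phi\Big(\frac{a-w^\top\zeta/2}{\|w\|}\Big)$$

and $\Phi$ is the standard normal distribution function. This function attains its minimum $R_F$ at $(\zeta,a_*)$. On the set where $\|w-\zeta\|\le1/(2M)$ and $|a-a_*|\le1$, the functions $a$, $w^\top\zeta$ and $1/\|w\|$ and their first two derivatives are bounded in norm by $C$. The same then holds for the Hessian of $R$. Taylor's theorem gives $\hat R-R_F\le C\delta^2$. Integrating over $t$ gives the bound in expectation. ∎

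### 5.5 Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, write $\mathcal R$ for the minimax excess risk.

Take equal priors, and code classes 1 and 2 as $Y=-1$ and $Y=1$. We use models in which an observation is $(Z_0,X)\in\mathbb R\times\mathbb R^{p-1}$. Given $Y$, its two parts are independent, with

$$Z_0\sim\mathcal N(Y/2,1),\qquad X\sim\mathcal N(Y\Sigma_\omega^{1/2}z_\omega/2,\ \Sigma_\omega).$$

Here $\|z_\omega\|\le1$ and $\|z_\omega\|_0\le s-1$, so $\zeta=(1,z_\omega)$ is admissible. The index $\omega$ is uniform on a finite set. The log-odds are $Z_0+\ell_\omega(X)$, where $\ell_\omega(x)=\beta_\omega^\top x$ and $\beta_\omega=\Sigma_\omega^{-1/2}z_\omega$.

The next lemma turns any classifier into an estimator of the log-odds. It is similar in spirit to the reduction of Langford and Zadrozny (2005). Below, $X$ belongs to an independent test observation.

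**Lemma 3.** Suppose that every estimator $\hat\ell=\hat\ell(\mathcal D,X)$ satisfies $\mathbb P(|\hat\ell-\ell_\omega(X)|\ge\epsilon)\ge\eta>0$. Then $\mathcal R\ge c(\eta)\epsilon^2$.

*Proof.* Given $Y$ and $\omega$, we have $\ell_\omega(X)\sim\mathcal N(Y\|z_\omega\|^2/2,\|z_\omega\|^2)$. Choose $b=b(\eta)$ with $\mathbb P(|\ell_\omega(X)|>b)\le\eta/2$. For a classifier $\hat\Upsilon$ with values $\pm1$, define

$$\hat\ell=\frac12\int_{-b}^b\hat\Upsilon(z,X)\,dz.$$

Suppose $|\ell_\omega(X)|\le b$. The same integral for the Bayes rule equals $\ell_\omega(X)$. So the set $\mathcal I\subset[-b,b]$ on which the two rules disagree has length $|\mathcal I|\ge|\hat\ell-\ell_\omega(X)|$.

The density of $Z_0$ given $X$ is a mixture of the $\mathcal N(\pm1/2,1)$ densities, and is bounded below on $[-b,b]$. The conditional excess risk is therefore at least

$$c(b)\int_{\mathcal I}\Big|\tanh\frac{z+\ell_\omega(X)}2\Big|\,dz\ge c'(b)\,|\mathcal I|^2.$$

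The event that $|\ell_\omega(X)|\le b$ and $|\mathcal I|\ge\epsilon$ has probability at least $\eta/2$. Taking expectations completes the proof. ∎

**Lemma 4.** Let $\omega$ take $N\ge4$ values, and let $P_\omega$ be the law of $(X,Y)$. Let $P_*$ be a law under which $X$ given $Y$ is Gaussian with covariance $\Sigma_*$. Suppose that for all $\omega\ne\omega'$,

$$\mathrm{KL}(P_\omega\|P_*)\le\min\Big\{\frac1{50},\frac{\ln N}{4n}\Big\},\qquad\|\Sigma_*^{1/2}(\beta_\omega-\beta_{\omega'})\|\ge20\epsilon.$$

Then $\mathcal R\ge c\epsilon^2$.

*Proof.* Given $\mathcal D$, let $a_\omega=P_*(|\hat\ell-\ell_\omega|\ge\epsilon)$, and let $\hat\omega$ minimize $a_\omega$. Bounding the Gaussian density gives $P_*(|\ell_\omega-\ell_{\omega'}|<2\epsilon)\le0.1$, so $a_\omega+a_{\omega'}\ge0.9$. Hence $\hat\omega\ne\omega$ implies $a_\omega\ge0.45$. By Pinsker's inequality it then implies $P_\omega(|\hat\ell-\ell_\omega|\ge\epsilon)\ge0.35$.

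Given the labels, the coordinates $Z_0$ carry no information about $\omega$. Fano's inequality thus gives $\mathbb P(\hat\omega\ne\omega)\ge1/4$. Apply Lemma 3 with $\eta=0.08$. ∎

We now give one construction for each term of the rate.

*Step 1: the sparse signal.* There is a $1/2$-separated set of $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$ with $N\ge4$ and $\ln N\ge cL$. This follows from the sparse Varshamov–Gilbert bound, or from the signed coordinate vectors when $L$ is bounded. Let $\omega$ range over this set, and take $z_\omega=\theta\omega$ and $\Sigma_\omega=\Sigma_*=I$. With $P_*$ centered, the divergence is $\theta^2/8$. Lemma 4 with $\theta^2=c\min\{1,L/n\}$ gives

$$\mathcal R\ge c\min\{1,L/n\}.\tag{5.9}$$

In the remaining steps $z_\omega=e$, a unit vector with $s'=\min\{s-1,\lfloor p/4\rfloor\}\ge s/8$ equal nonzero entries. We use a finite spike $\lambda\in[\max\{1,\lambda_-\},\lambda_+]$ and a number $\rho>0$ with $\rho^2\le\alpha/8$. The squared entries of $\rho e$ are then at most $\kappa$. Put $\bar\rho=\sqrt{1-\rho^2}$ and $D=\sqrt{1+\lambda}$, and note that $\lambda/6\le(D-1)^2\le\lambda$.

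*Step 2: the number of spikes.* We show that

$$\mathcal R\ge c\min\{1,d/n,\alpha\lambda_+\}.\tag{5.10}$$

For $d<8$ this follows from (5.9). Otherwise let $V$ have $d'=\lfloor d/4\rfloor$ unit columns, each constant on its own block of $\lceil p/d\rceil$ coordinates and zero elsewhere. These blocks use at most $p/2$ coordinates, and we take them disjoint from the support of $e$.

Let $\omega$ range over a $1/2$-separated subset of the unit sphere in $\mathbb R^{d'}$ with $N\ge2^{d'}$. Set

$$u_\omega=\rho e+\bar\rho V\omega,\qquad U_\omega=V+(u_\omega-V\omega)\omega^\top,\qquad\Sigma_\omega=I+\lambda U_\omega U_\omega^\top.$$

The columns of $U_\omega$ are orthonormal. Since $U_\omega=\rho e\omega^\top+V\{I-(1-\bar\rho)\omega\omega^\top\}$, its squared row norms are at most $\kappa$. Also

$$\Sigma_\omega^{1/2}e=e+(D-1)\rho u_\omega,\qquad\beta_\omega=e-(1-D^{-1})\rho u_\omega.\tag{5.11}$$

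Let $P_*$ have equal priors, means $Ye/2$ and covariance $\Sigma_*=I+\lambda VV^\top$. Since $\det\Sigma_\omega=\det\Sigma_*$,

$$\mathrm{KL}(P_\omega\|P_*)\le\frac{\lambda^2\rho^2}{2(1+\lambda)}+\frac{(D-1)^2\rho^2}8\le\lambda\rho^2,$$

$$\|\Sigma_*^{1/2}(\beta_\omega-\beta_{\omega'})\|=(D-1)\rho\bar\rho\,\|\omega-\omega'\|\ge c\sqrt\lambda\,\rho.$$

Apply Lemma 4 with $\lambda\rho^2=c\min\{1,d/n,\alpha\lambda\}$, and let $\lambda$ increase to $\lambda_+$. This proves (5.10).

*Step 3: the direction of a spike.* We show that

$$\mathcal R\ge c\min\{1,\alpha\psi,\alpha\lambda_+\}.\tag{5.12}$$

Since $\alpha\psi\le s\kappa p/n$, this follows from (5.9) when $\kappa p$ is bounded. We may thus assume that $\kappa p$, and hence $p$, exceeds a large constant. Choose

$$\lambda=\min\{\lambda_+,\max(1,\sqrt\gamma,\lambda_-)\},$$

so that $\min\{\lambda,\gamma/\lambda\}\ge\min\{\lambda_+,\psi\}$. For a small constant $c_1$, put

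$$\rho^2=\alpha/8,\qquad x=c_1\min\{\lambda,\gamma/\lambda,\rho^{-2}\},\qquad h^2=\max\{16,x\},\qquad\delta^2=x/h^2.$$

Take two blocks of $q=\lfloor p/4\rfloor$ coordinates, disjoint from each other and from the support of $e$. Let $v_0$ be a constant unit vector on the first block. Let $w=\omega/\sqrt q$ be supported on the second, with $\omega$ uniform on $\{\pm1\}^q$. Set

$$u_\omega=\rho e+\bar\rho\big(\sqrt{1-\delta^2}\,v_0+\delta w\big),\qquad\Sigma_\omega=I+\lambda u_\omega u_\omega^\top.$$

These models are admissible because $1/q\le\kappa$. Formula (5.11) still holds, so $\ell_\omega(X)$ equals a known function of $X$ minus $(1-D^{-1})\rho\bar\rho\delta\,w^\top X$. As $\rho^2\delta^2h^2=\rho^2x$, Lemma 3 gives (5.12) once we show that every estimator $\hat T(\mathcal D,X)$ satisfies

$$\mathbb P(|\hat T-w^\top X|\ge h/2)\ge e^{-16}/25.\tag{5.13}$$

Index the test observation by $i=0$. For $0\le i\le n$ we can write

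$$X_i=Y_ie/2+F_iu_\omega+\varepsilon_i,\qquad F_i=Y_i(D-1)\rho/2+\sqrt\lambda\,f_i,$$

with independent standard Gaussian $f_i$ and $\varepsilon_i$. Note that $\mathbb EF_i^2\le2\lambda$. Let $\mathbb P_\pm$ be the joint laws obtained by adding $\pm hw$ to the test vector only. We first show that the sign is hard to identify, even if all the $Y_i$ and $F_i$ are revealed.

Given these variables, only the second block depends on $\omega$ or on the sign. Each of its $q$ coordinates, followed across the $n+1$ observations, is an independent draw from $Q_{a_\pm}$, where

$$Q_a=\tfrac12\mathcal N(a,I)+\tfrac12\mathcal N(-a,I),\qquad a_\pm=q^{-1/2}(\bar\rho\delta F_0\pm h,\ \bar\rho\delta F_1,\dots,\bar\rho\delta F_n).$$

The score of $Q_a$ for the coordinate $a_0$, at a point $y$, is $y_0\tanh(a^\top y)-a_0$. If $\|a\|\le1$, the Cauchy–Schwarz inequality bounds its variance by $\mathbb E\,y_0^2(a^\top y)^2\le10\|a\|^2$.

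Let $\bar a=\max\|a_\pm\|$. If $\bar a\le1$, integration along the segment from $a_-$ to $a_+$ bounds the $L^2$ distance between the square roots of the two densities by $\sqrt{10}\,h\bar a/\sqrt q$. Squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $\sqrt{10}\,h\bar a$. This last bound is trivial if $\bar a>1$. Averaging over $(Y_i,F_i)_{i}$, the total variation distance between the two laws of the revealed data satisfies

$$\mathrm{TV}^2\le10h^2\,\mathbb E\bar a^2\le\frac{10(6n\lambda x+2h^4)}q\le\frac14.$$

For the last inequality we used $n\lambda x\le c_1p$ and $h^4\le256+c_1^2p$, with $c_1$ small and $p$ large.

Under $\mathbb P_\pm$ we have $w^\top X=\bar\rho\delta F_0\pm h+w^\top\varepsilon_0$. Consider the test that reports the sign of $\hat T-\bar\rho\delta F_0$. Its two error probabilities sum to at least $1/2$. Let $\mathcal E$ be the event in (5.13). Since $h\ge4$, each error probability is at most $\Phi(-2)+\mathbb P_\pm(\mathcal E)$. Hence $\mathbb P_\pm(\mathcal E)\ge1/5$ for at least one sign.

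Finally, $\mathcal E$ depends only on $(\omega,\mathcal D,X)$. Given $\omega$ and $Y_0$, passing from $\mathbb P$ to $\mathbb P_\pm$ shifts a Gaussian vector with covariance $\Sigma_\omega$ by $\pm hw$. The Cauchy–Schwarz inequality gives

$$\mathbb P_\pm(\mathcal E)^2\le\mathbb P(\mathcal E)\exp(h^2w^\top\Sigma_\omega^{-1}w),$$

where the exponent does not depend on $\omega$. If $h=4$, the exponent is at most $16$. Otherwise $\delta=1$, and it is at most $x(\rho^2+1/\lambda)\le2c_1$. This proves (5.13).

The three minima in (5.9), (5.10) and (5.12) sum to at least $\min\{1,r_s\}$, which proves the theorem. ∎

### 5.6 Proof of Proposition 1

Use the notation of Section 5.1 for the full sample, with $k=d$ and $m=n-2$. The original rule divides the pooled covariance by $n$ instead of $m$. This changes $\hat\sigma^2$ and $\hat\Lambda$ by a factor $1+O(1/n)$ and does not affect the bounds below. Put $\delta^2=(L+\alpha p+t)/n$, which we may assume to be small, and note that $d\le\alpha p$.

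Since $p\ge n$, Case 2 of Lemma 2 applies. On its event, $\|\hat{\mathcal W}\|\le C$, and (5.1) gives $\|\mathbf X\hat{\mathcal W}\|\le C\sqrt g$. By (5.2), the matrix $A=\Sigma^{1/2}\hat{\mathcal W}$ has norm at most $C\sqrt g$. Also $A-\hat\sigma^{-1}I$ vanishes on vectors orthogonal to both $U$ and $\hat U$. The argument for (5.5) therefore gives, for each fixed unit vector $v$,

$$\|(A-I)v\|^2\le C\{\gamma\|U^\top v\|^2+(d+t)/n\}$$

with probability at least $1-Ce^{-t}$. By (P3), the uniform bound (5.7) follows.

The pooled covariance is independent of the class means, so Step 2 of Section 5.4 applies and gives $\|A\tilde\zeta-\zeta\|\le C\delta$. The error in the midpoint contributes at most $\|\tilde\zeta\|\sup_{\mathcal B}|\xi_1^\top Av|\le C\delta$ to the intercept. The Taylor bound in Step 4 of Section 5.4 and integration over $t$ complete the proof. ∎
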